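# A short proof of exact recovery in clustering extreme value indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Cai, Lin and Schaumburg (2025) group the units of a large heavy-tailed panel by least-squares segmentation of their Hill estimates. Their main theorem says that the group boundaries are recovered exactly with probability tending to one. We give a short proof under the same growth condition on the thresholds. As in the original proof, regular variation holds uniformly across units, and the units are listed in a non-random order that respects the groups. The argument consists of a deterministic comparison of two step functions and Markov's inequality for one weighted sum, and it allows arbitrary dependence between units. For independent units, we also shorten the proof of asymptotic normality of the group estimator, under a uniform second-order condition and a bound on the total absolute bias. If the estimates are sorted before segmentation, the original growth condition does not ensure exact recovery, but a larger constant in that condition does.

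***Keywords*:** extreme value index, clustering, Hill estimator, least-squares segmentation, large panels

## 1 Introduction

Tail estimation rests on few observations, so it pays to pool series that share an extreme value index (EVI). Wang et al. (2025), henceforth WCLS, find such groups in a panel of $N$ units by fitting a step function to the individual Hill estimates. Their Theorem 1 states that the estimated break locations are consistent, and their Theorem 2 deduces a normal limit for the group averages. The number $k_i$ of upper order statistics used for unit $i$ need only satisfy $N\max_i e^{-k_i}\to0$. This is too weak to make all $N$ estimation errors small at once, so a union bound on the errors does not prove Theorem 1.

The proof in WCLS, the only one we know, has three stages. Partial sums of the errors are controlled by two applications of the Hájek–Rényi inequality. The break fractions are shown to be consistent by M-estimation theory. The objective function is then expanded near the true breaks, with a telescoping sum and four cases for the relative positions of neighboring breaks.

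In this paper, we replace these stages with two observations. First, a good fit must have its $j$th level near the $j$th group index. If we hold the levels fixed and move all breaks to their true positions, the fit improves, provided that the errors have small averages next to the true breaks. Second, these averages are all controlled by one sum, in which each unit is weighted by the reciprocal of its distance to the nearer end of its group. The weights add up to $O(\log N)$, so Markov's inequality finishes the proof. We need no M-estimation theorem, maximal inequality or case analysis, and no independence between units.

Two conventions deserve mention at the outset. The proof in WCLS uses regular variation uniformly in $i$, and it treats the labels of the units as non-random. We state both conventions, and we show by examples that their Theorem 1 is false if either is simply dropped. For labels obtained by sorting the estimates, we prove exact recovery when $\min_i k_i\ge C_0\log N$ for a sufficiently large constant $C_0$. Their Theorem 2 similarly needs uniformity, as well as absolute values in one bias condition.

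Our argument draws on several earlier ideas. Yao and Au (1989) control averages adjacent to the true breaks and improve a fit by moving a break; see Fearnhead and Fryzlewicz (2024, Section 3.2) for an exposition. Locating the centers first and the memberships second is familiar from $k$-means, as in Bonhomme and Manresa (2015), and the triangle inequality that opens our proof is used in this way by Lei and Rinaldo (2015). Bai (2010) shows that a break date itself can be consistent when averaging over a panel removes the noise. Segmenting sorted preliminary estimates appears in Ke et al. (2016) and Wang and Su (2021). In extreme value theory, Chen et al. (2025) prove exact recovery for a different algorithm under arbitrary cross-sectional dependence, assuming, among other conditions, uniform regular variation and $k/\log N\to\infty$. Our treatment of an individual Hill estimator uses the classical representation of Rényi (1953) and the usual derivation of Potter's bounds for monotone functions.

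Section 2 gives the framework and the two theorems. Section 3 treats sorted estimates and contains the examples. Section 4 concludes, and the proofs are in Appendix A.

## 2 The clustering framework and asymptotic theory

We observe $Z_{i,t}$ for $t=1,\dots,T_i$ and $i=1,\dots,N$. Limits are taken as $N\to\infty$. Sample sizes, thresholds and distributions may depend on $N$.

**Assumption 1** (Heavy-tailed data)**.** *For each $i$, the variables $Z_{i,1},\dots,Z_{i,T_i}$ are i.i.d. with a continuous distribution function $F_i$. The function $U_i(s)=F_i^{-1}(1-1/s)$ satisfies $U_i(sx)/U_i(s)\to x^{\gamma_i}$ as $s\to\infty$, for every $x>0$.*

The indices take $G\ge2$ fixed values $0<\gamma_{g_1}<\dots<\gamma_{g_G}$. The units carry non-random labels such that
$$
\gamma_i=\gamma_{g_j}\quad\text{for } i\in\mathcal G_j:=\{l_{(j-1)0}+1,\dots,l_{j0}\},\qquad 0=l_{00}<l_{10}<\dots<l_{G0}=N. \tag{2.1}
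$$
This is the ordering condition (2.4) of WCLS in the form that their proof uses: their Lemma 1 treats the $i$th estimate as the Hill estimator of a fixed unit. Data-dependent labels are considered in Section 3.

Write $m=G-1$, $\boldsymbol\ell_0=(l_{10},\dots,l_{m0})$, $n_j=|\mathcal G_j|$, $n_{\min}=\min_j n_j$ and $\Delta=\min_j(\gamma_{g_{j+1}}-\gamma_{g_j})$. The integer part of $a$ is $[a]$.

### 2.1 Clustering EVIs

Let $Z_{i,(1)}\le\dots\le Z_{i,(T_i)}$ be the order statistics of unit $i$. The estimator of Hill (1975) is
$$
\hat\gamma_i^H(k_i)=\frac1{k_i}\sum_{p=0}^{k_i-1}\log\frac{Z_{i,(T_i-p)}}{Z_{i,(T_i-k_i)}},
$$
set to zero if the denominator is not positive. Its error is $\hat\varepsilon_i=\hat\gamma_i^H(k_i)-\gamma_i$.

A segmentation $\boldsymbol\ell=(l_1,\dots,l_m)$, with $0=l_0<l_1<\dots<l_G=N$, has segments $\mathcal C_j=\{l_{j-1}+1,\dots,l_j\}$. For $\boldsymbol y\in\mathbb R^N$, let $\bar y_I$ denote the average of the $y_i$ over $i\in I$, and put
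$$
\mathrm{SSR}(\boldsymbol\ell)=\sum_{j=1}^G\sum_{i\in\mathcal C_j}(y_i-\bar y_{\mathcal C_j})^2 .
$$
The estimator $\hat{\boldsymbol\ell}$ is any minimizer of SSR for $y_i=\hat\gamma_i^H(k_i)$, over any set of segmentations that contains $\boldsymbol\ell_0$. We set $\hat{\boldsymbol\lambda}=\hat{\boldsymbol\ell}/N$. The group estimator $\hat\gamma_{g_j}$ averages $\hat\gamma_i^H(\tilde k_i)$ over the $j$th estimated segment, where $\tilde k_i$ may differ from $k_i$.

### 2.2 Asymptotic theory

We start with a statement that involves no probability. An *edge block* is a nonempty initial or final stretch of some group $\mathcal G_j$, possibly the whole group. Let $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_N)$.

**Lemma 1.** *Let $\boldsymbol y=\boldsymbol\gamma+\boldsymbol e$. Suppose that*

*(i) $\|\boldsymbol e\|_2^2<n_{\min}\Delta^2/64$, and*

*(ii) $|\bar e_I|\le\Delta/4$ for every edge block $I$.*

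*Then $\mathrm{SSR}(\boldsymbol\ell)>\mathrm{SSR}(\boldsymbol\ell_0)$ for every $\boldsymbol\ell\ne\boldsymbol\ell_0$.*

The next two assumptions are those of WCLS. Let $k_{\min}=\min_i k_i$.

**Assumption 2** (Conditions on $k_i$)**.** *We have $\max_i k_i/T_i\to0$ and $Ne^{-k_{\min}}\to0$.*

**Assumption 3** (Group size)**.** *We have $l_{j0}=[N\lambda_{j0}]$ for a fixed vector $\boldsymbol\lambda_0$ with $0<\lambda_{10}<\dots<\lambda_{m0}<1$.*

Because the number of distributions grows, the limit in Assumption 1 has to hold across the panel. We require that $U_i>0$ on $[T_i/(4k_i),\infty)$ for all $i$ when $N$ is large, and that
$$
\max_{i\le N}\ \sup_{s\ge T_i/(4k_i)}\left|\frac{U_i(sx)}{U_i(s)}-x^{\gamma_i}\right|\to0\qquad\text{for each fixed }x>1. \tag{U1}
$$
This asks no more than the original proof uses. There, after equation (S.1.4), the thresholds $t_{i,0}$ in Potter's bounds are taken to lie below $\sqrt{T_i/k_i}$ for all $i$ simultaneously, which implies (U1). The condition follows from Assumptions 1 and 2 if the $F_i$ come from a fixed finite list, up to scale.

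**Lemma 2.** *Suppose that Assumptions 1 and 2 and (U1) hold, and put $K=1+2\gamma_{g_G}$. There are random variables $M_i$, each distributed as the mean of $k_i$ independent standard exponentials, and an event $\Omega$ with $P(\Omega^c)\le Ne^{-k_{\min}}$, with the following property. For each fixed $\theta\in(0,\gamma_{g_1}]$ and all large $N$,*
$$
|\hat\varepsilon_i|\le K\big(\theta+|M_i-1|\big)\quad\text{on }\Omega,\qquad i=1,\dots,N. \tag{2.2}
$$

The two lemmas give the main theorem of WCLS, together with an error bound.

**Theorem 1** (Consistency)**.** *Suppose that Assumptions 1–3 and (U1) hold, with the labeling (2.1). The units may be arbitrarily dependent. There is a constant $C$, depending only on the $\gamma_{g_j}$ and $\boldsymbol\lambda_0$, such that for all large $N$,*
$$
P(\hat{\boldsymbol\ell}\ne\boldsymbol\ell_0)\le Ne^{-k_{\min}}+C\,\frac{\log N}{k_{\min}^2}\to0 .
$$
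*In particular, $\|\hat{\boldsymbol\ell}-\boldsymbol\ell_0\|_1\xrightarrow{p}0$ and $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda_0\|_1\xrightarrow{p}0$.*

We turn to the group estimator. The second-order condition of WCLS is stated here in its equivalent logarithmic form. Put $D_i(s,x)=\log U_i(sx)-\log U_i(s)-\gamma_i\log x$.

**Assumption 4** (Second-order condition)**.** *For each $i$, there are $\rho_i<0$ and a function $A_i$ of constant sign, vanishing at infinity, such that $D_i(s,x)/A_i(s)\to\Psi_i(x):=(x^{\rho_i}-1)/\rho_i$ as $s\to\infty$, for every $x>0$.*

Write $\tau_i=T_i/\tilde k_i$, $a_i=A_i(\tau_i)$ and $r_j=(\sum_{i\in\mathcal G_j}\tilde k_i^{-1})^{-1/2}$. The uniform version of Assumption 4 is as follows. We require that $\max_i|\rho_i|/\log\tilde k_i\to0$, and that there is a sequence $\eta_N\to0$ such that, for large $N$ and all $i$,
$$
\begin{aligned}
|D_i(s,x)-A_i(s)\Psi_i(x)|&\le\eta_N|A_i(s)|\sqrt x, && s\ge\tau_i/4,\ x\ge1,\\
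|A_i(\tau_iv)/a_i-v^{\rho_i}|&\le\eta_N\,v^{\rho_i+1/2}, && v\ge1/4.
\end{aligned}\tag{U2}
$$
These are weaker forms of the two standard inequalities that WCLS apply uniformly in $i$, in the proofs of their Theorem 2 and Lemma S.1.1(b). The last step of that lemma uses $\rho_i^2=o(\log\tilde k_i)$, which implies our requirement on $\rho_i$.

**Assumption 5** (Conditions on $\tilde k_i$)**.** *The $\tilde k_i$ satisfy Assumption 2, and for each $j$,*
$$
r_j\sum_{i\in\mathcal G_j}|a_i|=O(1),\qquad r_j\sum_{i\in\mathcal G_j}\frac{a_i}{1-\rho_i}\to B_j\in\mathbb R. \tag{2.3}
$$

WCLS impose a stronger growth condition on $\tilde k_i$ and also assume $\max_i|a_i|\to0$. We need neither. On the other hand, they write the first part of (2.3) without absolute values. The two versions agree when the $A_i$ have a common sign within each group. Example 3 shows that the signed version is not sufficient in general.

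**Theorem 2** (Asymptotic normality)**.** *Suppose that the conditions of Theorem 1, Assumptions 4 and 5, and (U2) hold, and that the units are independent. Then*
$$
n_jr_j\big(\hat\gamma_{g_j}-\gamma_{g_j}\big)\xrightarrow{d}\mathcal N(B_j,\gamma_{g_j}^2),\qquad j=1,\dots,G,
$$
*jointly, with independent limits. With probability tending to one, the $\hat\gamma_{g_j}$ coincide with the independent averages over the true groups.*

## 3 Sorted estimates and the role of the assumptions

### 3.1 Segmenting sorted estimates

In practice, an ordering as in (2.1) is unknown, and WCLS obtain one by sorting the estimates. Sorting places the most atypical members of each group next to a break, so it calls for a separate statement.

**Proposition 1.** *Suppose that Assumptions 1–3 and (U1) hold, and compute $\hat{\boldsymbol\ell}$ from the Hill estimates sorted in increasing order.*

*(a) We have $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda_0\|_1\xrightarrow{p}0$.*

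*(b) There is a constant $C_0$, depending only on the $\gamma_{g_j}$, with the following property. If $k_{\min}\ge C_0\log N$, then with probability tending to one the $j$th estimated segment consists exactly of the units in $\mathcal G_j$, for every $j$. Under its remaining assumptions, Theorem 2 then holds for this procedure too.*

The proposition does not assume that sorting recovers the true order. Part (b) covers both growth rates that WCLS give as examples, namely $k_{\min}$ of order $N^\alpha$ or $(\log N)^{1+\alpha}$ with $\alpha>0$.

### 3.2 Three examples

In all three examples, the units are independent, $G=2$, and SSR is minimized over all segmentations. If $U_i(s)=s^{\gamma_i}$, then $\hat\gamma_i^H=\gamma_iM_i$ exactly; see (A.2). For a mean $M$ of $k$ standard exponentials and $J(x)=x-1-\log x$, Chernoff's bound gives
$$
P(M\ge x)\le e^{-kJ(x)}\quad(x>1),\qquad P(M\le x)\le e^{-kJ(x)}\quad(0<x<1). \tag{3.1}
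$$
By Cramér's theorem, both probabilities equal $e^{-k(J(x)+o(1))}$ as $k\to\infty$.

**Example 1** (After sorting, Assumption 2 is not enough)**.** Take two equal groups with indices $1$ and $100$. Let $U_i(s)=s^{\gamma_i}$, $k_i=k=\lceil2\log N\rceil$ and $T_i=k^2$. Assumptions 1–3 and (U1) hold.

Since $J(5)>1$ and $J(0.1)>1$, with probability at least $1-1/N$ all estimates in the first group are below $5$ and all those in the second are above $10$. Sorting therefore recovers the true order. However, $J(0.4)<1/2$, so $NP(M\le0.4)\to\infty$. With probability tending to one, the smallest estimate in the second group is thus at most $40$. The group means converge in probability to $1$ and $100$, so moving that estimate to the first segment lowers SSR. Hence $P(\hat{\boldsymbol\ell}=\boldsymbol\ell_0)\to0$ for the sorted estimates. Theorem 1 still applies to the unsorted estimates, although $\max_i|\hat\varepsilon_i|$ does not tend to zero.

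**Example 2** (Uniformity cannot be dropped)**.** Let $N=3n$, $k_i=N$ and $T_i=N^2$. Take $U_i(s)=s$ on the first third of the units and $U_i(s)=s^2$ on the second. On the last third, take $U_i(s)=\min(s^{10},N^{32}s^2)$. Assumptions 1–3 hold with indices $1$ and $2$ and $l_{10}=n$.

Write $Z_{i,t}=U_i(Y_{i,t})$ with standard Pareto $Y_{i,t}$. With probability at least $1-1/N$, no $Y_{i,t}$ exceeds $N^4$. By (3.1), the estimates on the three thirds then converge in probability, uniformly, to $1$, $2$ and $10$. Thus $\mathrm{SSR}(n)/n\xrightarrow{p}32$ and $\mathrm{SSR}(2n)/n\xrightarrow{p}1/2$. Exact recovery fails with or without sorting.

**Example 3** (The absolute values in (2.3))**.** Take two groups of $q^2$ units each, with $q$ even and indices $1$ and $2$. Let $k_i=\tilde k_i=q^2$ and $T_i=q^3$, so that $r_j=1$. In each group, give half of the units $U_i(s)=s^{\gamma_i}e^{-1/s}$ and the other half $U_i(s)=s^{\gamma_i}e^{1/s}$.

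Then (U1) and (U2) hold with $\rho_i=-1$ and with $A_i(s)=1/s$ and $A_i(s)=-1/s$, respectively. This choice gives $r_j\sum_{i\in\mathcal G_j}a_i=0$ and $B_j=0$. Replacing $1/s$ by $1/s+1/s^2$ on the first half is equally valid, and gives $r_j\sum_{i\in\mathcal G_j}a_i=1/2$ and $B_j=1/4$. The signed condition would thus assign two different limit laws to the same statistic.

## 4 Conclusion

With non-random labels and uniform regular variation, exact recovery follows from a comparison of two step functions and one fourth-moment bound. Only the marginal laws of the Hill estimators enter, so dependence between units is harmless for the segmentation. The same deterministic lemma handles sorted estimates once $k_{\min}\ge C_0\log N$. We have not sought the smallest such $C_0$.

## A Proofs of main results

The first three proofs make up the complete proof of Theorem 1.

**Proof of Lemma 1.** Suppose that $\mathrm{SSR}(\boldsymbol\ell)\le\mathrm{SSR}(\boldsymbol\ell_0)$. Let $\boldsymbol f$ be the fit for $\boldsymbol\ell$, equal to $c_j=\bar y_{\mathcal C_j}$ on $\mathcal C_j$.

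*Part I. The levels.* Since $\boldsymbol\gamma$ is constant on the true groups, $\|\boldsymbol y-\boldsymbol f\|_2^2\le\mathrm{SSR}(\boldsymbol\ell_0)\le\|\boldsymbol e\|_2^2$. By the triangle inequality and (i),
$$
\|\boldsymbol f-\boldsymbol\gamma\|_2^2\le4\|\boldsymbol e\|_2^2<n_{\min}(\Delta/4)^2. \tag{A.1}
$$
Each $\mathcal G_j$ therefore contains an index $i_j$ with $|f_{i_j}-\gamma_{g_j}|<\Delta/4$. These $G$ fitted values are distinct, so $i_1<\dots<i_G$ lie in different segments. There are only $G$ segments, so $i_j\in\mathcal C_j$ and $|c_j-\gamma_{g_j}|<\Delta/4$.

*Part II. The breaks.* Let $\boldsymbol f^*$ equal $c_j$ on $\mathcal G_j$. It differs from $\boldsymbol f$ only on the nonempty sets $I=\mathcal G_j\cap\mathcal C_h$ with $h\ne j$. Each such set is an edge block, because the interval $\mathcal C_h$ contains the point $i_h\notin\mathcal G_j$. By (ii) and Part I,
$$
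|\bar y_I-c_j|<\Delta/2<|\bar y_I-c_h| .
$$
As $\sum_{i\in I}(y_i-c)^2$ increases strictly with $|\bar y_I-c|$, the vector $\boldsymbol f^*$ fits strictly better than $\boldsymbol f$ on $I$. If $\boldsymbol\ell\ne\boldsymbol\ell_0$, at least one such set exists. Then $\mathrm{SSR}(\boldsymbol\ell_0)\le\|\boldsymbol y-\boldsymbol f^*\|_2^2<\mathrm{SSR}(\boldsymbol\ell)$, a contradiction. □

**Proof of Lemma 2.** The variables $Y_{i,t}=1/(1-F_i(Z_{i,t}))$ are standard Pareto, that is, $P(Y_{i,t}>y)=1/y$ for $y\ge1$. Almost surely, $Z_{i,t}=U_i(Y_{i,t})$. Put $V_i=Y_{i,(T_i-k_i)}$ and $X_{i,p}=Y_{i,(T_i-p)}/V_i$ for $0\le p<k_i$. By Rényi's representation, the $X_{i,p}$ are independent of $V_i$ and are distributed as the order statistics of $k_i$ independent standard Pareto variables. Hence $M_i:=k_i^{-1}\sum_p\log X_{i,p}$ has the stated law. Whenever $U_i(V_i)>0$,
$$
\hat\gamma_i^H(k_i)=\frac1{k_i}\sum_{p=0}^{k_i-1}\log\frac{U_i(V_iX_{i,p})}{U_i(V_i)}. \tag{A.2}
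$$

Let $\Omega_i=\{V_i\ge T_i/(4k_i)\}$ and $\Omega=\bigcap_i\Omega_i$. The number $S$ of $Y_{i,t}$ that are at least $T_i/(4k_i)$ is binomial with parameters $T_i$ and $4k_i/T_i$. Therefore
$$
P(\Omega_i^c)=P(S\le k_i)\le2^{k_i}\,\mathbb E\,2^{-S}=2^{k_i}(1-2k_i/T_i)^{T_i}\le e^{-k_i},
$$
which gives the bound on $P(\Omega^c)$.

Apply (U1) at the single point $x=e^\theta$. For large $N$, all $i$ and all $s\ge T_i/(4k_i)$, the increment $\log U_i(e^\theta s)-\log U_i(s)$ lies between $\theta(\gamma_i-\theta)$ and $\theta(\gamma_i+\theta)$. Given $x\ge1$, add up $[\theta^{-1}\log x]$ consecutive increments for a lower bound, and one more for an upper bound. Since $U_i$ is nondecreasing,
$$
(\gamma_i-\theta)(\log x-\theta)\le\log\frac{U_i(sx)}{U_i(s)}\le(\gamma_i+\theta)(\log x+\theta).
$$
On $\Omega$, substitution in (A.2) yields $|\hat\gamma_i^H-\gamma_iM_i|\le\theta(M_i+\gamma_i+\theta)$. Thus $|\hat\varepsilon_i|\le(\gamma_i+\theta)|M_i-1|+\theta(1+\gamma_i+\theta)$, which implies (2.2). □

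**Proof of Theorem 1.** For $i\in\mathcal G_j$, let $d_i=\min(i-l_{(j-1)0},\,l_{j0}+1-i)$, and define
$$
W=\sum_{i=1}^N\frac{(M_i-1)^4}{d_i}.
$$
We have $\mathbb E(M_i-1)^4=3k_i^{-2}+6k_i^{-3}\le9k_i^{-2}$ and $\sum_i1/d_i\le2G(1+\log N)$. By Markov's inequality,
$$
P(W>\theta^4)\le\frac{18G(1+\log N)}{\theta^4k_{\min}^2}. \tag{A.3}
$$
This tends to zero for each fixed $\theta>0$, since Assumption 2 gives $k_{\min}\ge\log N$ eventually.

If $I$ is an edge block, then $d_i\le|I|$ for all $i\in I$. So on $\Omega\cap\{W\le\theta^4\}$, (2.2) and the inequalities of Minkowski and Jensen give
$$
\Big(\frac1{|I|}\sum_{i\in I}\hat\varepsilon_i^2\Big)^{1/2}\le K\theta+K\Big(\frac1{|I|}\sum_{i\in I}(M_i-1)^4\Big)^{1/4}\le K\theta+KW^{1/4}\le2K\theta. \tag{A.4}
$$
By Assumption 3, we can fix $\theta\in(0,\gamma_{g_1}]$ such that $2K\theta<(\Delta/8)\sqrt{n_{\min}/N}$ for all large $N$. Then (A.4) gives condition (ii) of Lemma 1 for $\boldsymbol e=\hat{\boldsymbol\varepsilon}$. Applied to the whole groups, it gives $\|\hat{\boldsymbol\varepsilon}\|_2^2\le4K^2\theta^2N$, and hence condition (i).

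Thus $\hat{\boldsymbol\ell}=\boldsymbol\ell_0$ on $\Omega\cap\{W\le\theta^4\}$, and the probability bound follows from Lemma 2 and (A.3). On the same event, $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda_0\|_1\le m/N$. □

**Proof of Theorem 2.** By Theorem 1, we may replace the estimated segments by the true groups. The resulting averages depend on disjoint sets of units and are therefore independent, so it suffices to treat one $j$. Define $V_i$, $X_{i,p}$, $M_i$, $\Omega_i$ and $\Omega$ as in Lemma 2, with $\tilde k_i$ in place of $k_i$. With $R_i=\hat\gamma_i^H(\tilde k_i)-\gamma_iM_i$, the normalized error is
$$
\gamma_{g_j}r_j\sum_{i\in\mathcal G_j}(M_i-1)+r_j\sum_{i\in\mathcal G_j}R_i. \tag{A.5}
$$

The sum $r_j\sum_i(M_i-1)$ is distributed as a weighted sum of i.i.d. centered exponentials. The weights are $r_j/\tilde k_i$, each repeated $\tilde k_i$ times. Their squares add up to one, and $r_j/\tilde k_i\le\tilde k_i^{-1/2}\to0$ uniformly. By Lindeberg's theorem, the first term of (A.5) converges to $\mathcal N(0,\gamma_{g_j}^2)$.

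For the second term, we show that
$$
\mathbb E\Big(\Big|R_i-\frac{a_i}{1-\rho_i}\Big|\,\mathbb 1_{\Omega_i}\Big)=o(1)\,|a_i|\qquad\text{uniformly in }i. \tag{A.6}
$$
Summing (A.6) and using (2.3) and $P(\Omega)\to1$ then gives $r_j\sum_iR_i\xrightarrow{p}B_j$, which proves the theorem.

We drop the index $i$. On $\Omega_i$, (A.2) gives $R=\tilde k^{-1}\sum_pD(V,X_p)$. A standard Pareto variable $X$ satisfies $\mathbb E\sqrt X=2$, $\mathbb E\Psi(X)=1/(1-\rho)$ and $\mathbb E\Psi(X)^2\le\mathbb E\log^2X=2$. Since the $X_p$ are independent of $V$, the first line of (U2) yields, on $\Omega_i$,
$$
\mathbb E\Big(\Big|R-\frac a{1-\rho}\Big|\ \Big|\ V\Big)\le|A(V)|\Big(2\eta_N+\sqrt{2/\tilde k}\Big)+|A(V)-a|. \tag{A.7}
$$
Put $v=V/\tau$ and $L=(1+|\rho|)4^{1+|\rho|}$. On $[1/4,\infty)$, the functions $v^\rho$ and $v^{\rho+1/2}$ are $L$-Lipschitz. The second line of (U2) therefore gives, on $\Omega_i$,
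$$
|A(V)/a-1|\le\eta_N+(1+\eta_N)L\,|v-1|. \tag{A.8}
$$
The variable $1/V$ has the $\mathrm{Beta}(\tilde k+1,T-\tilde k)$ law. Hence $\mathbb Ev=1$ and $\mathbb Ev^2=\tilde k(T-1)/\{(\tilde k-1)T\}$, so that $\mathbb E|v-1|\le(\tilde k-1)^{-1/2}$. Our condition on $\rho_i$ gives $L=\tilde k^{o(1)}$ uniformly in $i$. The right side of (A.8) thus has expectation $o(1)$, uniformly in $i$, and (A.7) implies (A.6). □

**Proof of Proposition 1.** Let $\boldsymbol y$ be the vector of sorted estimates and $\boldsymbol e=\boldsymbol y-\boldsymbol\gamma$. Since $\boldsymbol\gamma$ is nondecreasing, the rearrangement inequality gives $\|\boldsymbol e\|_2\le\|\hat{\boldsymbol\varepsilon}\|_2$. As $\theta$ in (A.3) and (A.4) can be arbitrarily small, $\|\boldsymbol e\|_2^2=o_P(N)$. Condition (i) of Lemma 1 therefore holds with probability tending to one.

(a) Part I of the proof of Lemma 1 uses only (i). It shows that $\hat l_j$ and $l_{j0}$ both lie in $[i_j,i_{j+1})$. Hence exactly $\|\hat{\boldsymbol\ell}-\boldsymbol\ell_0\|_1$ positions are assigned to the wrong segment, and $|f_i-\gamma_i|>3\Delta/4$ at each of them. By (A.1),
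$$
\|\hat{\boldsymbol\ell}-\boldsymbol\ell_0\|_1\le\frac{64\|\boldsymbol e\|_2^2}{9\Delta^2}=o_P(N).
$$

(b) Put $u=\Delta/(8K)<1$ and $C_0=12/u^2$. Since $J(1\pm u)\ge u^2/6$, (3.1) gives
$$
P\big(\max_i|M_i-1|>u\big)\le2Ne^{-k_{\min}u^2/6}\le2/N .
$$
Lemma 2 with $\theta=\min(u,\gamma_{g_1})$ shows that $\max_i|\hat\varepsilon_i|\le\Delta/4$ with probability tending to one. On this event, sorting only permutes units within their groups, and condition (ii) holds. Lemma 1 then gives exact recovery, which is the only property of the segmentation used in the proof of Theorem 2. □
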